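# The Price of the Last Block: Exact Berry–Esseen Exponents for Markovian U-statistics

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the worst-case rate of normal approximation for non-degenerate U-statistics of order two of a positive Harris chain with an atom, in terms of moments of the regeneration blocks. Let the return time have $q$ moments, and let the sum of the absolute values of the centered kernel over two distinct blocks have $k$ moments. Assume three moments for the block projection, and integrability of the diagonal and initial block terms. We prove that these conditions guarantee the rate $n^{-1/2}$ if and only if
$$q\ge 3/2,\qquad k\ge 5/3,\qquad 1/q+1/k\le 1 .$$
The assumption $q=k=2$ of Bertail and Clémençon is thus on the boundary: neither exponent can be lowered alone, but each can be traded against the other. This follows from a formula for the exact exponent which distinguishes signed from absolute block sums. Two of its terms are due to the last, incomplete block. The same examples disprove the stated mean square bound for the regenerative approximation, and they limit the uniform accuracy of any bootstrap.

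**Keywords and phrases:** Markov chain, regeneration, U-statistics, Berry–Esseen bound, optimal moment conditions, lower bounds.

**AMS Mathematics Subject Classification:** 60F05, 60J05, 60K05, 62M05.

## 1 Introduction

For independent observations, the moments needed in the Berry–Esseen theorem for U-statistics of order two are known exactly. Three moments of the projection and $5/3$ moments of the kernel suffice [12, 7], and these numbers cannot be reduced [2]. Under dependence, bounds have recently been obtained for $\phi$-mixing sequences [14] and for Lipschitz kernels of functions of independent innovations [11]. For sums along a regenerative chain, Bolthausen [5] obtained the rate $n^{-1/2}$ from third moments of the return time and of the absolute block sums. Guo and Peterson [9] obtained $n^{-\delta/2}$ from moments of order $2+\delta$, and Gouëzel [8] treated Young towers whose return times have tail exponent larger than two.

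The closest work is that of Bertail and Clémençon [4]. They approximate a Markovian U-statistic by a U-statistic of the complete regeneration blocks. Their Theorem 12 states the rate $n^{-1/2}$ under second moments of the return time and of the absolute block sums of the kernel, together with a higher moment of the signed block projection. One may ask whether these second moments are only a product of the $L^2$ method of proof.

We answer this question by computing the exact exponent of the rate. It cannot be read off from the complete blocks. The block in progress at time $n$ is size-biased, and only a part of it is observed, so cancellations within that block may not have taken place. This affects the linear term, and also the interaction of the last block with all the earlier ones. In our examples for these two effects, the kernel between complete blocks is simply the sum of two independent Gaussian variables, and yet the rate can be slower than $n^{-1/2}$. The matching upper bound has no logarithmic loss and allows return times of infinite variance.

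The upper bound avoids the local limit theorems used in [5, 9]. We hide the contents of certain blocks of a fixed length, which leaves all regeneration times known, and apply the i.i.d. theorem to the hidden blocks. What remains is the expectation of a smooth function, which we treat by Lindeberg's method with the renewal times as a clock. Conditioning to produce independent summands is a known device for dependent sums (see [10]), as is Lindeberg's method for martingales (see [6]).

Section 2 gives the assumptions and Section 3 the results. Section 4 describes the family of chains behind the lower bounds. Proofs are in the Appendix.

## 2 Theoretical background

### 2.1 Notation and assumptions

Let $X$ be a positive Harris chain with an accessible atom $A$ and stationary law $\mu$. Cutting $X_1,X_2,\dots$ after each visit to $A$ gives independent blocks $B_0,B_1,\dots$, and $B_1,B_2,\dots$ have a common law $P$. Write $\ell(b)$ for the length of a word $b$, and put $\ell_j=\ell(B_j)$ and $\alpha=\mathbb E\ell_1$. A chain with a one-step minorization is covered by passing to its split chain [13].

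Let $h$ be a symmetric kernel, integrable for $\mu\otimes\mu$. We subtract its mean, so that **$\int h\,d(\mu\otimes\mu)=0$ throughout**. Put
$$S_n=\sum_{1\le i<j\le n}h(X_i,X_j),\qquad U_n=\frac{2S_n}{n(n-1)},\qquad g(x)=\int h(x,y)\,\mu(dy).$$
For words $b=(x_i)$ and $b'=(y_j)$, define
$$\omega(b,b')=\sum_{i,j}h(x_i,y_j),\quad \omega^*(b,b')=\sum_{i,j}|h(x_i,y_j)|,\quad g(b)=\sum_i g(x_i),\quad g^*(b)=\sum_i|g(x_i)|.$$
Kac's formula gives $\mathbb E\,\omega(b,B_1)=\alpha g(b)$ and $\mathbb Eg(B_1)=0$. The kernel
$$h_2(b,b')=\omega(b,b')-\alpha g(b)-\alpha g(b')$$
is therefore *degenerate*, that is, centered in each variable. We write $(f\odot f')(x,y)=f(x)f'(y)+f'(x)f(y)$, and $\mathcal N$ denotes a standard normal variable, with distribution function $\Phi$. We study
$$\Delta_n=\sup_x\big|\mathbb P\{\sqrt n\,U_n/\sigma\le x\}-\Phi(x)\big|,\qquad \sigma^2=4\,\mathbb E[g(B_1)^2]/\alpha,$$
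under the following assumptions.

**H₀** (Return time.) $\mathbb E\ell_1^q<\infty$.

**H₁** (Absolute kernel sums.) $\mathbb E\,\omega^*(B_1,B_2)^k<\infty$ and $\mathbb E\,\omega^*(B_1,B_1)<\infty$.

**H₂** (Initial block.) $\mathbb E[\ell_0+\omega^*(B_0,B_0)+\omega^*(B_0,B_1)]<\infty$.

**H₃** (Signed projection.) $\mathbb E|g(B_1)|^p<\infty$.

**H₄** (Signed kernel, absolute projection.) $\mathbb E|\omega(B_1,B_2)|^r<\infty$ and $\mathbb E\,g^*(B_1)^s<\infty$.

**H₅** (Non-degeneracy.) $\sigma>0$.

By Jensen's inequality, H₁ implies H₄ with $r=s=k$, and H₄ implies H₃ with $p=r\vee s$. The ordering of the exponents in the following standing condition is therefore no restriction:
$$q>1,\qquad p>2,\qquad r>4/3,\qquad 1\le k\le r\wedge s,\qquad r\vee s\le p. \tag{1}$$

Centering changes $\omega^*(b,b')$ by at most a constant times $\ell(b)\ell(b')$. Hence the assumptions of [4, Theorem 12] imply ours with $q=k=r=s=2$ and $p=5$.

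### 2.2 Two classical inequalities

The von Bahr–Esseen inequality [1] states that $\mathbb E|\sum d_j|^a\le2\sum\mathbb E|d_j|^a$ for martingale differences $d_j$ and $1\le a\le 2$.

The second inequality is due to Koroljuk and Borovskich [12] and Friedrich [7]; see also [3, (1.3)]. Let $Y_1,\dots,Y_M$ be i.i.d., with $M\ge2$. Let $f$ be centered with variance one, and let $\varphi$ be symmetric and degenerate. Then, with an absolute constant $C$,
$$\sup_x\Big|\mathbb P\Big\{\frac{\sum_i f(Y_i)}{M^{1/2}}+\frac{\sum_{i<j}\varphi(Y_i,Y_j)}{M^{3/2}}\le x\Big\}-\Phi(x)\Big|\le C\,\frac{\mathbb E|f|^3+\mathbb E|\varphi|^{5/3}}{\sqrt M}. \tag{2}$$

## 3 Sharp rates for Markovian U-statistics

### 3.1 The exact exponent

**Theorem 1** (Exact Berry–Esseen exponent). *Assume (1) and set*
$$\gamma=\min\Big\{\frac12,\ \ \frac{p-2}2,\ \ \frac{3r-4}2,\ \ \Big(1-\frac1q\Big)\frac s2,\ \ \Big(1-\frac1q\Big)\frac{3k-2}2,\ \ q-1\Big\}. \tag{3}$$

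*(i) Under H₀–H₅, $\Delta_n=O(n^{-\gamma})$.*

*(ii) For every $\gamma'>\gamma$, there are a chain and a kernel satisfying H₀–H₅, and also $\mathbb E\,\omega^*(B_1,B_1)^k<\infty$, for which $n^{\gamma'}\Delta_n\to\infty$.*

The first three terms of (3) are familiar from independent data. The fourth and fifth come from the last block. The sixth comes from the fluctuations of the number of blocks.

In the scale of moments used in [4], the theorem takes the following form.

**Corollary 2** (The region of the rate $n^{-1/2}$). *Let $q,k\ge1$ and $p\ge3$. Assumptions H₀–H₃ and H₅ imply $\Delta_n=O(n^{-1/2})$ for all chains and kernels if and only if*
$$q\ge3/2,\qquad k\ge5/3,\qquad 1/q+1/k\le1 .$$

Indeed, apply Theorem 1 with $r=s=k$ and with $p\vee k$ in place of $p$. If $q=1$ or $k\le4/3$, first increase the exponents so that (1) holds while $(q,k)$ stays outside the region.

**Remark 3** (On the assumptions of [4]). The minimal admissible pairs form the arc $1/q+1/k=1$ from $(3/2,3)$ to $(5/2,5/3)$, which passes through $(2,2)$. Our examples for this arc have a trivial initial block and a Gaussian $g(B_1)$. So Theorem 12 of [4] becomes false if either $q$ or $k$ is lowered and its other assumptions are kept. No further moment of $g(B_1)$ can compensate.

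**Remark 4** (On the fifth term). This term has no counterpart for sums along a chain or for U-statistics of independent data. For instance, with $q=2$ and $k<4/3$, the rate $n^{-1/2}$ can fail although $g^*(B_1)$ and $\omega(B_1,B_2)$ have moments of all orders.

### 3.2 The regenerative approximation

Let $N$ be the number of blocks $B_1,B_2,\dots$ completed by time $n$. The remainder in the approximation of [4] is
$$\mathcal R_n=U_n-\frac2{n(n-1)}\sum_{1\le i<j\le N}\omega(B_i,B_j).$$
Proposition 4(ii) of [4] asserts that $\mathbb E\mathcal R_n^2=O(n^{-2})$ when all block lengths and absolute block sums are square integrable. Its proof bounds the last block as if it had law $P$, and the assertion can fail by almost a factor $n$.

**Proposition 5** (Mean square of the remainder).

*(i) For every positive sequence $\epsilon_n\to0$, there are a chain and a kernel with all $\ell_i$ and $\omega^*(B_i,B_j)$, $i,j\ge0$, square integrable, such that $\mathbb E\mathcal R_n^2\ge\epsilon_n/n$ for all large $n$.*

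*(ii) Let $q\ge1$ and $k\ge2$. Consider the chains and kernels satisfying H₀ and H₁ for which $\omega^*(B_0,B_0)$, $\omega^*(B_0,B_1)$ and $\omega^*(B_1,B_1)$ are square integrable. They all satisfy $\mathbb E\mathcal R_n^2=O(n^{-2})$ if and only if $1/q+2/k\le1$.*

The proof of Theorem 12 in [4] uses this mean square bound. Corollary 2 shows that the conclusion of that theorem is nevertheless correct.

### 3.3 A limit for all resampling methods

Whatever positive normalization is used, the distribution function of the normalized statistic takes the value $\mathbb P\{U_n\le0\}$ at the origin. We bound from below the error of any estimator of this number.

**Proposition 6** (Two-point lower bound). *Let $2\le k<2q$. There is $c>0$ with the following property. For each large $n$ there are two chains $\mathbb P_\pm$, with the same state space, atom, initial state, kernel and $\sigma$, such that every statistic $\hat p_n$ of $X_1,\dots,X_n$, possibly randomized, satisfies*
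$$\max_\pm\ \mathbb P_\pm\Big\{\big|\hat p_n-\mathbb P_\pm\{U_n\le0\}\big|\ge c\,n^{-(1-1/q)k/2}\Big\}\ge\frac18 .$$
*In both chains $g(B_1)$ is Gaussian. The moments in H₀–H₂, as well as $\mathbb E\,\omega^*(B_1,B_1)^k$, $\sigma$ and $1/\sigma$, are bounded uniformly in $n$.*

**Remark 7** (On higher-order accuracy). Second-order accuracy of the regenerative bootstrap is left open in [4, Remark 17]. At $q=k=2$, Proposition 6 shows that no method has error $o_{\mathbb P}(n^{-1/2})$ uniformly under bounds on these moments. For $k=2$ and $q<2$, even a uniform $O_{\mathbb P}(n^{-1/2})$ is impossible. This does not exclude better accuracy for a fixed chain.

## 4 A family of examples

Each block carries marks $(L,\varepsilon,Z,D)$. Here $L\ge3$ is an integer, $\varepsilon$ is standard normal, all marks are integrable, and $\varepsilon$, $Z$ and $(L,D)$ are independent. A state consists of the marks and a position $t\in\{1,\dots,L\}$.

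While $t<L$, the position increases by one at each step. From the atom $\{t=L\}$, the chain draws new marks and moves to $t=1$. This defines a positive Harris chain with $\alpha=\mathbb EL$. We start it at position $2$ with marks $(3,0,0,0)$, so that $B_0=(X_1)$.

Fix $\iota\in\{0,1\}$, with $D$ symmetric if $\iota=0$. Define
$$f_1=\mathbb I_{\{t=1\}},\quad f_2=\varepsilon f_1,\quad f_3=Zf_1,\quad f_4=D(\mathbb I_{\{t=2\}}-\iota\,\mathbb I_{\{t=L\}}),\qquad h=f_1\odot f_2+f_3\odot f_4 .$$
This kernel is centered, $h(X_1,\cdot)=0$, and $g=(f_2+\mathbb E[Z]f_4)/\alpha$. For all $i,j\ge1$,
$$\begin{aligned}
\alpha g(B_j)&=\varepsilon_j+(1-\iota)\mathbb E[Z]D_j, & \omega(B_i,B_j)&=\varepsilon_i+\varepsilon_j+(1-\iota)(Z_iD_j+Z_jD_i),\\
\alpha g^*(B_j)&\le|\varepsilon_j|+2|\mathbb E[Z]D_j|, & \omega^*(B_i,B_j)&\le|\varepsilon_i|+|\varepsilon_j|+2|Z_iD_j|+2|Z_jD_i|.
\end{aligned}\tag{4}$$
If $K$ is the number of blocks $B_1,B_2,\dots$ started by time $n$, then
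$$S_n=(K-1)\sum_{j\le K}\varepsilon_j+I_n\sum_{j\le K}Z_j,\qquad I_n=\sum_{i\le n}f_4(X_i). \tag{5}$$
When $\iota=1$, complete blocks contribute nothing to $I_n$. In that case $I_n=D_K$ if the position at time $n$ lies in $[2,L_K-1]$, and $I_n=0$ otherwise.

Write $\mathrm{Par}(a)$ for the symmetric law with two-sided tail $x^{-a}$, $x\ge1$. Write $\mathrm{Len}(q')$ for the law with $\mathbb P\{L\ge l\}=(l/3)^{-q'}$, $l=3,4,\dots$. We use the following choices, with $q'$ slightly larger than $q$.

| Term of (3) | $\iota$ | $L$ | $D$ | $Z$ | $a$ slightly above |
|---|---|---|---|---|---|
| $(p-2)/2$ | 0 | 3 | $\mathrm{Par}(a)$ | 1 | $p$ |
| $(3r-4)/2$ | 0 | 3 | $\mathrm{Par}(a)$ | $\mathrm{Par}(a)$ | $r$ |
| $(1-1/q)s/2$ | 1 | $\mathrm{Len}(q')$ | $L^{q'/a}$ | 1 | $s$ |
| $(1-1/q)(3k-2)/2$ | 1 | $\mathrm{Len}(q')$ | $L^{q'/a}$ | $\mathrm{Par}(a)$ | $k$ |
| $q-1$ | 1 | $\mathrm{Len}(q')$ | 0 | 0 | not used |

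By (1) and (4), each row satisfies H₀–H₅ and $\mathbb E\,\omega^*(B_1,B_1)^k<\infty$.

## Appendix - Technical proofs

Constants $c,C$ may change from line to line. They do not depend on $n$ or $x$. Put
$$t_j=\ell_0+\dots+\ell_j,\qquad \mathcal F_j=\sigma(B_0,\dots,B_j),\qquad J=\min\{j\ge0:t_j>n\}.$$
Then $J\le n$ is a stopping time, and $N=J-1$ on $\{J\ge1\}$. Sums over blocks start at index $1$.

### Proof of Theorem 1(i)

**Reductions.** We need a set $\mathcal H$ of words of one common length, with $P(\mathcal H)>0$, on which $g$ is bounded and not $P$-a.s. constant. Such a set exists unless $g(B_1)$ is a.s. a function of $\ell_1$.

In the exceptional case, H₅ and $\mathbb Eg(B_1)=0$ give two lengths $l,l'$ of positive probability on which $g$ has opposite signs. Concatenate $B_1,B_2,\dots$ in consecutive groups whose sizes are i.i.d., uniform on $\{l,l'\}$ and independent of the chain. A new block of length $ll'$ can consist of $l'$ blocks of length $l$, or of $l$ blocks of length $l'$. So $\mathcal H$ exists for the new blocks.

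The new blocks are i.i.d. and satisfy H₀–H₅, since the group sizes are bounded. Both $\alpha$ and $\mathbb Eg(B_1)^2$ are multiplied by $(l+l')/2$. Hence $\sigma$ and the identity $\mathbb E\,\omega(b,B_1)=\alpha g(b)$ are preserved. We use no other property of the chain, so we may assume that $\mathcal H$ exists.

Scale $h$ so that $\sigma=2$, that is, $\mathbb Eg(B_1)^2=\alpha$. It suffices to treat $T=n^{-3/2}S_n$, because the factor $n/(n-1)$ changes the distance to $\Phi$ by $O(1/n)$. Set
$$\beta=(4+2\gamma)/3\in[1+\gamma,5/3],\qquad \kappa=k\wedge2,\qquad \xi(b)=\|\omega^*(\cdot,b)\|_{L^\kappa(P)} .$$
By (3) and the assumptions, $\ell\in L^{1+\gamma}(P)$, $g\in L^{2+2\gamma}(P)$, $h_2\in L^\beta(P\otimes P)$ and $\xi\in L^\kappa(P)$. Note that $2-3\beta/2=-\gamma$.

Call a sequence of random variables $R_n$ *negligible* if $\mathbb E[|R_n|\wedge1]=O(n^{-\gamma})$. Finite sums of negligible sequences are negligible. Events of probability $O(n^{-\gamma})$, such as $\{J=0\}$, may be ignored when checking this property.

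**Lemma 8** (The last block). *Let $\Psi_j(b,t)\ge0$ be $\mathcal F_j$-measurable random functions, and let $B\sim P$ be independent of the blocks. Then*
$$\mathbb E[\Psi_N(B_J,n-t_N);J\ge1]\le\sum_{t=0}^{n-1}\mathbb E\Big[\mathbb I_{\{\ell(B)>t\}}\max_{j\le n}\Psi_j(B,t)\Big]. \tag{6}$$
*Suppose that $\mathbb E\max_{j\le n}\Psi_j(b,t)\le CY(b)$ for all $t<\ell(b)$. Then $\Psi_N(B_J,n-t_N)$ is negligible in each of the following cases:*

*(a) $Y=\zeta/n$ with $\zeta\in L^{1+\gamma}(P)$, or $Y=n^{1/\beta-3/2}\zeta$ with $\zeta\in L^\beta(P)$;*

*(b) $Y=n^{-1/2}(1+g^*)$, or $Y=n^{1/\kappa-3/2}\xi$.*

*Proof.* We have $\{N=j,\ n-t_N=t\}=\{t_j=n-t,\ \ell_{j+1}>t\}$. Since $B_{j+1}$ is independent of $\mathcal F_j$, it can be replaced by $B$ in the corresponding term. For fixed $t$, the events $\{t_j=n-t\}$ are disjoint. This proves (6).

Applying (6) to $\Psi\wedge1$ gives the bound $\mathbb E[(\ell(B)\wedge n)(Y(B)\wedge1)]$. In case (a), this is at most
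$$n\,\mathbb E\big[((\ell/n)\wedge1)^2+(Y\wedge1)^2\big]=O(n^{-\gamma}).$$

In case (b), $Y=n^{-e}\zeta$ with $\zeta\in L^a(P)$, where $(e,a)$ is $(1/2,s)$ or $(3/2-1/\kappa,\kappa)$. Put $\theta=1\wedge a(1-1/q)$. The bound is at most $n^{-e\theta}\mathbb E[\ell\zeta^\theta]$, and the expectation is finite by Hölder's inequality. Finally, $e\theta\ge\gamma$ by (3). When $\kappa=2$, use here that $2(1-1/q)\ge(q-1)\wedge1$. ∎

**Lemma 9** (A perturbed i.i.d. bound). *Let $Y_1,\dots,Y_M$ be i.i.d., with $M\ge2$. Let $u$ be centered with $\mathbb Eu^2=1$ and $|u|\le C_0$. Let $\varphi$ be symmetric and degenerate with $\mathbb E|\varphi|^\beta\le C_0$. For a centered integrable function $a$, put $e_M(a)=\mathbb E[(\sqrt M|a|)\wedge a^2]$. Then*
$$\sup_x\Big|\mathbb P\Big\{\frac{\sum_i(u+a)(Y_i)}{M^{1/2}}+\frac{\sum_{i<j}\varphi(Y_i,Y_j)}{M^{3/2}}\le x\Big\}-\Phi(x)-\mathbb E[ua]\,\Phi''(x)\Big|\le C\big(M^{-\gamma}+e_M(a)\big),$$
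*where $C$ depends only on $C_0$.*

*Proof.* We use $e_M(a+a')\le4(e_M(a)+e_M(a'))$ and $\mathbb E|a|\le\sqrt{e_M(a)}+e_M(a)$.

Replacing $\varphi$ by $\varphi'=\varphi\,\mathbb I_{\{|\varphi|\le M^{3/2}\}}$ changes the statistic with probability $O(M^{-\gamma})$. Moreover,
$$\mathbb E|\varphi-\varphi'|\le CM^{-1/2-\gamma},\qquad \mathbb E|\varphi'|^{5/3}\le CM^{1/2-\gamma}.$$
In the Hoeffding decomposition of $\varphi'$, the constant therefore shifts the statistic by $O(M^{-\gamma})$. The linear part adds to $a$ a centered function $a'$ with $\sqrt M\,\mathbb E|a'|=O(M^{-\gamma})$. Both changes are within the asserted error. We are thus reduced to a degenerate kernel with $\mathbb E|\varphi|^{5/3}\le CM^{1/2-\gamma}$.

We may assume that $e=e_M(a)$ is below a small constant, since otherwise the assertion is trivial. Let $\tilde a=a\,\mathbb I_{\{|a|\le\sqrt M\}}$. Each of
$$M\,\mathbb P\{a\ne\tilde a\},\qquad \sqrt M\,\mathbb E|a-\tilde a|,\qquad \mathbb E\tilde a^2,\qquad M^{-1/2}\mathbb E|\tilde a|^3$$
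is at most $e$. At a cost $O(e)$, we may thus replace $u+a$ by $f=u+\tilde a-\mathbb E\tilde a$. Its variance is $V=1+2\mathbb E[ua]+O(e)$, with $(V-1)^2=O(e)$, and $\mathbb E|f|^3\le C(1+\sqrt Me)$. Now apply (2) and the uniform expansion
$$\Phi(x/\sqrt V)=\Phi(x)+\tfrac12(V-1)\Phi''(x)+O((V-1)^2).\qquad ∎$$

**Lemma 10** (Smooth functions). *Let $f\in L^{2+2\gamma}(P)$ and $\zeta\in L^{1+\gamma}(P)$ be centered. Put $w=\mathbb Ef(B_1)^2/\alpha$ and $W_j=n^{-1/2}\sum_{i\le j}f(B_i)$. Let $\Gamma$ be one of the martingales*
$$\Gamma_j=n^{-1}\sum_{i\le j}\zeta(B_i),\qquad \Gamma_j=n^{-3/2}\sum_{i<i'\le j}\psi(B_i,B_{i'}),$$
*where $\psi=f\odot\zeta$, or $\psi$ is a symmetric degenerate kernel in $L^\beta$. Put $m(y)=|y|\wedge y^2$. If $F$ and all its derivatives are bounded, then*
$$\mathbb E\,m(\Gamma_J),\qquad \mathbb EF(W_J)-\mathbb EF(\sqrt w\,\mathcal N),\qquad \mathbb E[\Gamma_JF(W_J)]$$
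*are $O(n^{-\gamma})$, uniformly over the translates of $F$.*

*Proof. First quantity.* The von Bahr–Esseen inequality gives $\mathbb E|\Gamma_n|^{1+\gamma}=O(n^{-\gamma})$ in the linear case. Applied twice, it gives $\mathbb E|\Gamma_n|^\beta=O(n^{2-3\beta/2})$ when $\psi\in L^\beta$. For the product kernel,
$$\mathbb E\Big|\sum_{j\le n}\zeta(B_j)\sum_{i<j}f(B_i)\Big|^{1+\gamma}\le Cn\cdot n^{(1+\gamma)/2}.$$
The other half of the sum has the same law, by reversal of the indices. So $\mathbb E|\Gamma_n|^{1+\gamma}=O(n^{-\gamma})$ in this case too.

Since $m(y)\le|y|^a$ for $1\le a\le2$, optional stopping gives $\mathbb E\,m(\Gamma_J)=O(n^{-\gamma})$. We also have $\max_{j\le n}\mathbb E|\Gamma_j|\le C$.

*Second quantity.* Define
$$G(y,u)=\begin{cases}\mathbb EF\big(y+\sqrt{w(1-u)}\,\mathcal N\big),&0\le u\le1,\\ F(y)+\frac w2F''(y)\sin(1-u),&u>1.\end{cases}$$
The functions $G$, $\partial_yG$, $\partial_y^2G$ and $\partial_uG$ are bounded and Lipschitz, and $\partial_uG+\frac w2\partial_y^2G=0$ for $u\le1$. Put
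$$G_j=G(W_j,t_j/n),\quad \nabla_j=G_j-G_{j-1},\quad \rho_j=|f(B_j)|+\sqrt{\ell_j},\quad \delta_j=1\wedge(\rho_j/\sqrt n).$$
Then $\rho_1\in L^{2+2\gamma}$ and $|\nabla_j|\le C\delta_j$.

Expand $\nabla_j$ to second order in $y$ and to first order in $u$. The remainder is at most
$$C\min\{(\rho_j/\sqrt n)^2,(\rho_j/\sqrt n)^3\}\le C(\rho_j/\sqrt n)^{2+2\gamma}.$$
On $\{J\ge j\}=\{t_{j-1}\le n\}$, the conditional mean of the main terms vanishes by the differential equation. Hence
$$\big|\mathbb E[\nabla_j\mid\mathcal F_{j-1}]\big|\le Cn^{-1-\gamma}\quad\text{on }\{J\ge j\}. \tag{7}$$
Summing over $j\le n$, and using $\mathbb E\ell_0<\infty$, we get $\mathbb EG_J=G(0,0)+O(n^{-\gamma})$.

Also, $|G_J-F(W_J)|\le CR$ with $R=1\wedge(\ell_J/n)$, and $\mathbb ER=O(n^{-\gamma})$ by Lemma 8(a). This proves the second estimate.

*Third quantity.* Since $|\Gamma_J|R\le m(\Gamma_J)+R$, it suffices to bound $\mathbb E[\Gamma_JG_J]$. Summation by parts, the martingale property and (7) give
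$$\mathbb E[\Gamma_JG_J]=\sum_{j\le n}\mathbb E\big[(\Gamma_j-\Gamma_{j-1})\,\mathbb I_{\{t_{j-1}\le n\}}\nabla_j\big]+O(n^{-\gamma}). \tag{8}$$
In the linear case, the sum is at most a constant times
$$\mathbb E[|\zeta(B_1)|\delta_1]\le n^{-\gamma}\,\mathbb E[|\zeta(B_1)|\rho_1^{2\gamma}]=O(n^{-\gamma}), \tag{9}$$
by Hölder's inequality.

In the quadratic case, fix $i<j$. Let $\nabla'$ and $t'=t_{j-1}-\ell_i$ be the values of $\nabla_j$ and $t_{j-1}$ after the block $B_i$ is deleted. Degeneracy gives $\mathbb E[\psi(B_i,B_j)\mathbb I_{\{t'\le n\}}\nabla']=0$. Since $G$ is bounded and has a bounded Lipschitz gradient,
$$\big|\mathbb I_{\{t_{j-1}\le n\}}\nabla_j-\mathbb I_{\{t'\le n\}}\nabla'\big|\le C\delta_i\delta_j+C\delta_j\,\mathbb I_{\{n-\ell_i<t'\le n\}} .$$
The variable $t'$ is independent of $(B_i,B_j)$ and has the law of $t_{j-2}$. The renewal times are distinct positive integers, so
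$$\sum_{j\ge2}\mathbb P\{n-l<t_{j-2}\le n\}\le l\wedge n .$$
As $\ell_i\wedge n\le n\delta_i$, the sum in (8) is at most $C\sqrt n\,\mathbb E[|\psi(B_1,B_2)|\delta_1\delta_2]$ in absolute value.

For $\psi=f\odot\zeta$, this is $O(n^{-\gamma})$ by (9) and $\mathbb E[|f(B_1)|\delta_1]\le Cn^{-1/2}$. For $\psi\in L^\beta$, use $\delta_j\le(\rho_j/\sqrt n)^{1/2+\gamma}$ and Hölder's inequality. The conjugate exponent $\beta'$ satisfies $(1/2+\gamma)\beta'=2+\gamma\le2+2\gamma$, so the bound is again $O(n^{-\gamma})$. ∎

We now prove the upper bound in four steps.

**Step 1: hiding blocks.** Let $\pi=P(\mathcal H)$ and $Q=P(\cdot\mid\mathcal H)$. For a function $f$ of a word, put $f^\circ=f-Qf$, and let $\bar f$ equal $f$ off $\mathcal H$ and $Qf$ on $\mathcal H$. The map $f\mapsto\bar f$ is a conditional expectation under $P$. Since $Q\le P/\pi$, moment bounds under $P$ also hold under $Q$.

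We derive three kernels from $h_2$:

- $\bar h_2$, by applying the bar in both variables;
- $\varphi$, by applying $\circ$ in both variables;
- $\eta(y,b)$, by applying $\circ$ in $y$ and the bar in $b$.

Then $\bar h_2$ is degenerate under $P$, $\varphi$ is degenerate under $Q$, and $\eta(y,\cdot)$ is centered under $P$. All three have moments of order $\beta$. Let $\eta_{\mathcal H}(y)$ be the common value of $\eta(y,b)$ for $b\in\mathcal H$.

On $\{J\ge1\}$, let $B'$ consist of the first $n-t_N$ letters of $B_J$. For $b=(x_i)$, put $d(b)=\sum_{i<j}h(x_i,x_j)$ and $\chi(y,b)=\omega(y,b)-\alpha g(b)$. The function $\chi(\cdot,b)$ is centered under $P$, and
$$\|\chi(\cdot,b')\|_{L^\kappa(P)}\le2\xi(b)\quad\text{for every prefix $b'$ of $b$.} \tag{10}$$
Sorting the pairs of observations by blocks gives
$$S_n=\alpha(N-1)\sum_{j\le N}g(B_j)+\sum_{i<j\le N}h_2(B_i,B_j)+\sum_{j\le N}\big[d(B_j)+\chi(B_j,B_0)+\chi(B_j,B')\big]+\Xi, \tag{11}$$
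where
$$\Xi=\alpha N\big(g(B_0)+g(B')\big)+d(B_0)+d(B')+\omega(B_0,B').$$

Let $\mathcal G$ be generated by $B_0$, by $B_J$, and by the sequence $(B_j)_{j\ge1}$ in which every word of $\mathcal H$ is replaced by one fixed symbol. This censored sequence and $B_0$ determine all lengths, and hence $J$. Let $M$ be the number of indices $1\le j\le N$ with $B_j\in\mathcal H$. Given $\mathcal G$, the corresponding blocks $Y_1,\dots,Y_M$ are i.i.d. with law $Q$.

Put $T_0=\mathbb E[T\mid\mathcal G]$ and $\lambda=\alpha(N-1)/n$. By (11),
$$T-T_0=n^{-1/2}\sum_{i\le M}(\lambda g^\circ+a_1+a_2+a_3)(Y_i)+n^{-3/2}\sum_{i<j\le M}\varphi(Y_i,Y_j), \tag{12}$$
with the $\mathcal G$-measurable, $Q$-centered functions
$$a_1=\frac1n\sum_{j\le N}\eta(\cdot,B_j),\qquad a_2=\frac{d^\circ+\chi(\cdot,B_0)^\circ-\eta_{\mathcal H}}n,\qquad a_3=\frac{\chi(\cdot,B')^\circ}n .$$

**Step 2: the conditional distribution.** Define
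$$\zeta=(\zeta_1,\zeta_2,\zeta_3)=\Big(\alpha-\ell,\ \ \mathbb I_{\mathcal H}-\frac{\pi\ell}\alpha,\ \ \int g^\circ(y)\eta(y,\cdot)\,Q(dy)\Big),\qquad \Lambda=\frac1n\sum_{j\le J}\zeta(B_j).$$
The coordinates of $\zeta$ are centered and belong to $L^{1+\gamma}(P)$. So $\mathbb E\,m(|\Lambda|)=O(n^{-\gamma})$ by Lemma 10. Since $|t_J-t_0-n|\le\ell_0+\ell_J$, the vector
$$\Lambda'=\big(\lambda-1,\ M/n-\pi/\alpha,\ Q[g^\circ a_1]\big)$$
satisfies
$$|\Lambda'-\Lambda|\le C\big(1+\ell_0+\ell_J+|\zeta(B_J)|\big)/n. \tag{13}$$
This is negligible by Lemma 8(a). We may therefore work on the $\mathcal G$-measurable event where $|\Lambda'|$ is below a small fixed constant. On this event, $\lambda$ and $M/n$ are bounded away from $0$ and $\infty$.

We apply Lemma 9 to (12), conditionally on $\mathcal G$. For $1\le\theta\le2$ we have $e_M(a)\le n^{1-\theta/2}Q|a|^\theta$. This controls the three perturbations as follows.

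- The Doob and von Bahr–Esseen inequalities give $\mathbb E\,Q|a_1|^\beta\le Cn^{1-\beta}$. Hence $\mathbb E\,e_M(a_1)=O(n^{-\gamma})$.
- By H₁ and H₂, $\mathbb E[e_M(a_2)+Q|a_2|]=O(n^{-1/2})$.
- By (10), $e_M(a_3)+Q|a_3|\le C(Y^\kappa+Y)$ with $Y=n^{1/\kappa-3/2}\xi(B_J)$. This is negligible by Lemma 8(b).

Write $\approx$ when the difference is bounded, uniformly in $x$, by a negligible variable. Put $v=Q[(g^\circ)^2]>0$, $V=\lambda^2vM/n$ and $\Phi_V(y)=\Phi(y/\sqrt V)$. Lemma 9, with $u=g^\circ/\sqrt v$ and $a=(a_1+a_2+a_3)/(\lambda\sqrt v)$, gives
$$\mathbb P\{T\le x\mid\mathcal G\}\approx\Phi_V(x-T_0)+\frac{\lambda M}n\,Q[g^\circ a_1]\,\Phi_V''(x-T_0).$$

Let $v_0=\pi v/\alpha$ and $F(y)=\Phi_{v_0}(x-y)$. Expand the right-hand side in $\Lambda'$, using $\partial_V\Phi_V=\frac12\Phi_V''$. The remainder is $O(|\Lambda'|^2)$, which is negligible. By (13), there is a constant vector $\mathbf c$ such that
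$$\mathbb P\{T\le x\mid\mathcal G\}\approx F(T_0)+(\mathbf c\cdot\Lambda)F''(T_0). \tag{14}$$

**Step 3: the conditional mean.** Take $f=\bar g$ in Lemma 10. Then $\mathbb E\bar g(B_1)^2=\alpha-\pi v$, so $w=1-v_0$. By (11),
$$T_0=\lambda W_N+n^{-3/2}\sum_{i<j\le N}\bar h_2(B_i,B_j)+n^{-3/2}\Big\{\sum_{j\le N}\big[\bar d(B_j)+\bar\chi(B_j,B_0)+\bar\chi(B_j,B')\big]+\Xi\Big\},$$
where the bar on $\chi$ acts on its first variable.

We claim that the last term is negligible. Observe that
$$|d(B')|+|\omega(B_0,B')|\le\sum_{j\le n}\big[\omega^*(B_j,B_j)+\omega^*(B_0,B_j)\big].$$
By H₁ and H₂, every term in the braces thus has $L^1$ norm $O(n)$, except possibly $\alpha Ng(B')$ and $\sum_{j\le N}\bar\chi(B_j,B')$. The first is at most $\alpha n\,g^*(B_J)$ in absolute value. For the second, (10) gives, for every prefix $b'$ of $b$,
$$\mathbb E\max_{j\le n}\Big|\sum_{i\le j}\bar\chi(B_i,b')\Big|\le Cn^{1/\kappa}\xi(b).$$
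Here we use the Doob and von Bahr–Esseen inequalities, or the triangle inequality if $\kappa=1$. Lemma 8(b) applies to both terms and proves the claim.

Next we replace $N$ by $J$. The same maximal inequality in $L^\beta$, with Lemma 8(a), shows that $n^{-3/2}\sum_{i\le N}\bar h_2(B_i,B_J)$ is negligible. So is $W_J-W_N$, by Lemma 8(b).

The variable $\max_{j\le n}|W_j|$ has bounded mean and is independent of $\ell_0$. Thus (13) and Lemma 8(a) show that $(\lambda-1-\Lambda_1)W_N$ is negligible. Since $\mathbb P\{|\Lambda|>1\}=O(n^{-\gamma})$, we obtain $\lambda W_N\approx(1+\Lambda_1)W_J$.

The diagonal part of $\Lambda_1W_J$ is at most $C\sum_{j\le n}(\rho_j/\sqrt n)^3$ in absolute value. It is negligible because $1\wedge y^3\le y^{2+2\gamma}$ for $y\ge0$. Consequently,
$$T_0\approx W_J+\Theta,\qquad \Theta=n^{-3/2}\sum_{i<j\le J}(\bar h_2+\bar g\odot\zeta_1)(B_i,B_j). \tag{15}$$

**Step 4: conclusion.** By (14) and (15),
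$$\mathbb P\{T\le x\mid\mathcal G\}\approx F(W_J+\Theta)+(\mathbf c\cdot\Lambda)F''(W_J+\Theta).$$
The two sides differ by at most $C(1+|\Lambda|)$, and $\mathbb E[|\Lambda|;|\Lambda|>1]=O(n^{-\gamma})$. Their expectations therefore differ by $O(n^{-\gamma})$, uniformly in $x$.

We have $|\Lambda|(1\wedge|\Theta|)\le m(|\Lambda|)+m(\Theta)$. By Taylor's formula, the right-hand side thus equals
$$F(W_J)+\Theta F'(W_J)+(\mathbf c\cdot\Lambda)F''(W_J)+O\big(m(\Theta)+m(|\Lambda|)\big).$$
By Lemma 10, its expectation is $\mathbb EF(\sqrt{1-v_0}\,\mathcal N)+O(n^{-\gamma})=\Phi(x)+O(n^{-\gamma})$. ∎

### Proof of Theorem 1(ii)

If $\gamma=1/2$, take independent Rademacher variables and $h(x,y)=x+y$. The law of $U_n$ then has an atom of mass at least $cn^{-1/2}$. In the other cases we use the table of Section 4.

**The term $q-1$.** In the last row, $\sigma^2=4/\alpha^3$. By (5), given $K$, the variable $\sqrt nU_n/\sigma$ is centered normal with variance
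$$V=\frac{\alpha^3K(K-1)^2}{n(n-1)^2}.$$
Let $F_0(y)=e^{-y^2/2}$ and $F=F_0+4F_0''+\frac43F_0^{(4)}$. Differentiating the identity $\mathbb EF_0(\sqrt v\,\mathcal N)=(1+v)^{-1/2}$ twice in $v$, we find
$$\mathbb EF(\sqrt v\,\mathcal N)=(v-1)^2(1+v)^{-5/2}.$$
This is nonnegative and vanishes at $v=1$. Integration by parts gives
$$\Delta_n\int|F'|\ \ge\ \mathbb E\big[(V-1)^2(1+V)^{-5/2}\big]\ \ge\ c\,\mathbb P\{K\le n/(2\alpha)\}.$$
The last event occurs if one of the first $\lfloor n/(2\alpha)\rfloor$ blocks has length at least $n$. Hence $\Delta_n\ge cn^{1-q'}$. This settles the case $\gamma=q-1$, and we assume from now on that $\gamma<q-1$.

**A bound common to the first four rows.** Put $a'=1$ if $Z=1$, and $a'=a$ if $Z\sim\mathrm{Par}(a)$. We use Lévy's inequality: for independent symmetric variables, $\mathbb P\{|\sum Z_j|\ge y\}\ge\frac12\mathbb P\{\max|Z_j|\ge y\}$.

Given all the marks $(L_j,D_j)$, and on $\{K\ge n/(4\alpha)\}$, it follows that $|\sum_{j\le K}Z_j|\ge n^{1/a'}/(4\alpha)$ with probability at least $c$. The first term of (5) is symmetric given all marks other than the $\varepsilon_j$. Comparing $\mathbb P\{|S_n|\ge n^{3/2}\log n\}$ with the Gaussian tail therefore gives
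$$\Delta_n\ge c\,\mathbb P\{|I_n|\ge y_n,\ K\ge n/(4\alpha)\}-o(1/n),\qquad y_n=4\alpha\,n^{3/2-1/a'}\log n. \tag{16}$$

**The first two rows.** For large $n$, the variable $I_n$ is a sum of at least $n/4$ independent $\mathrm{Par}(a)$ variables. The probability in (16) is thus at least $c\,ny_n^{-a}$. Up to a power of $\log n$, this is $n^{-(a-2)/2}$ in the first row and $n^{-(3a-4)/2}$ in the second.

**The third and fourth rows.** The law of $L$ is aperiodic. By the renewal theorem and the law of large numbers, for large $n$,
$$\mathbb P\{t_j=u\text{ for some }j\ge n/(4\alpha)\}\ge\frac1{2\alpha}\qquad\text{for all integers }u\in[n/2,n]. \tag{17}$$

Put $l_n=\lceil y_n^{a/q'}\rceil$. If the term of the row equals $\gamma$, then $\gamma<q-1$ means that $s/2<q$ in the third row, and that $(3k-2)/2<q$ in the fourth. For $a$ close to its limiting value, we then have $l_n\to\infty$ and $l_n=o(n)$.

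Suppose that a renewal as in (17) occurs at a time $u\in[n-l_n+1,n-2]$, and that the next block has length at least $l_n$. Then $K\ge n/(4\alpha)$ and $I_n=D_K\ge y_n$. These events are disjoint for different $u$. So the probability in (16) is at least
$$c\,l_n\,\mathbb P\{L\ge l_n\}\ge c\,y_n^{-a(1-1/q')}.$$
Up to a power of $\log n$, this is $n^{-(1-1/q')a/2}$ in the third row and $n^{-(1-1/q')(3a-2)/2}$ in the fourth.

To conclude, choose a row whose term equals $\gamma$. Take $a$ and $q'$ so close to their limiting values that the resulting exponent is smaller than $\gamma'\wedge1$. ∎

### Proof of Proposition 5

For the sufficiency in (ii), note that $\binom n2|\mathcal R_n|$ is at most
$$\omega^*(B_0,B_0)+\sum_{j\le n}\big[\omega^*(B_j,B_j)+\omega^*(B_0,B_j)\big]+\mathbb I_{\{J\ge1\}}\sum_{j\le N}\omega^*(B_j,B_J).$$
The first two terms have $L^2$ norm $O(n)$. Inequality (6) requires no moment assumption, and it bounds the second moment of the last term by $n^2\,\mathbb E[\ell_2\,\omega^*(B_1,B_2)^2]$. By Hölder's inequality, this expectation is finite when $1/q+2/k\le1$.

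For the lower bounds, use Section 4 with $\iota=1$, $Z=1$, $L$ aperiodic and $D$ a function of $L$. By (4) and (5), the conditional mean of $\binom n2\mathcal R_n$ given the lengths is $KI_n$. Apply Jensen's inequality, and sum (17) over $n/2\le u\le n-2$, requiring the next block to be longer than $n$. This gives
$$\mathbb E\mathcal R_n^2\ge c\,n^{-1}\,\mathbb E[D^2;L>n]. \tag{18}$$

For (i), take $D=L$. Choose a strictly decreasing sequence $e_l\to0$ with $e_l\ge\sqrt{\epsilon_l}$, and let $\mathbb P\{L=l\}$ be proportional to $(e_{l-1}-e_l)/l^2$ for $l\ge3$. Then $\mathbb EL^2<\infty$, so the required moments are finite by (4). The bound (18) is at least $c\sqrt{\epsilon_n}/n$, which exceeds $\epsilon_n/n$ for large $n$.

For the necessity in (ii), suppose that $1/q+2/k>1$. Choose $q'>q$ and $a>k$ with $1/q'+2/a>1$, and take $L\sim\mathrm{Len}(q')$ and $D=L^{q'/a}$. The assumptions hold by (4), and (18) gives
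$$n^2\,\mathbb E\mathcal R_n^2\ge c\,n^{1+2q'/a-q'}\to\infty.\qquad ∎$$

### Proof of Proposition 6

We use Le Cam's two-point method. Put $\pi_n=n^{-k/2}\le1/n$ and $l_n=\lfloor n^{k/(2q)}\rfloor=o(n)$. In Section 4, take $\iota=1$ and $Z=1$. Under $\mathbb P_\pm$, let
$$(L,D)=\begin{cases}(l_n,\pm\sqrt n)&\text{with probability }\pi_n,\\ (3,0)&\text{otherwise.}\end{cases}$$
For large $n$, we have $\mathbb EL^q\le3^q+1$, $\mathbb E|D|^k=1$ and $3\le\alpha\le4$. The claims about moments follow from (4).

Couple the two chains by using the same $L_j$ and $\varepsilon_j$. Let $E_n$ be the event that, at time $n$, the chain is in a long block at a position in $[2,l_n-1]$. The first long block starts just after time $1+3j$ with probability $(1-\pi_n)^j\pi_n$, which is at least $\pi_n/4$ for $j\le n$. Hence $\mathbb P(E_n)\ge c\,l_n\pi_n$.

By (5), $S_n^\pm=(K-1)\sum_{j\le K}\varepsilon_j\pm K\sqrt n\,\mathbb I_{E_n}$. Since $K\le n$,
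$$\mathbb P_-\{U_n\le0\}-\mathbb P_+\{U_n\le0\}\ \ge\ \mathbb P\{|\mathcal N|\le1\}\,\mathbb P(E_n)\ \ge\ c\,n^{-(1-1/q)k/2}.$$

With probability $(1-\pi_n)^n\ge1/4$, none of $B_1,\dots,B_n$ is long, and the two samples coincide. Use the same auxiliary randomization in both models. On that event, $\hat p_n$ misses one of the two targets by at least half their difference. For one of the two signs, this happens with probability at least $1/8$. ∎
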